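\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\db}{\bar\partial}
\newcommand{\Ca}{\mathcal C}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\ #3&#4\end{pmatrix}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{prop}[theo]{{\sc Proposition}}
\newtheorem{lem}[theo]{{\sc Lemma}}
\newenvironment{rem}{\medskip\noindent{\it Remark:\/} }{\medskip}

\title[Painlev\'e II Hierarchy of Real Order]
{A Painlev\'e II Hierarchy of Real Order, Its Global Solutions,
and the Double Scaling Limit of Recurrence Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Painlev\'e II hierarchy and its Lax pair are extended from integer orders to all positive real orders, where the equations become nonlocal. For positive leading coefficients we find all solutions that are smooth on the whole line; they are parametrized by the closed unit disc. We then take one-cut matrix models with regular analytic end-points, whose density has one interior zero and obeys power-type bounds there. We prove that the recurrence coefficients have a double scaling limit if and only if the rescaled density converges to a power law, and that the limit solves the extended hierarchy.
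\end{abstract}

\maketitle

\section{Introduction}

The eigenvalue statistics of the ensemble $Z^{-1}\exp(-N\operatorname{Tr}V(H))\,dH$ of Hermitian $N\times N$ matrices are encoded in the monic polynomials $P_n$ orthogonal with the weight $e^{-NV(x)}$, and thus in the coefficients of the recurrence
\begin{equation}
xP_n=P_{n+1}+\beta_nP_n+\gamma_n^2P_{n-1},\qquad \gamma_n>0 .
\end{equation}
As $N\to\infty$, the eigenvalues are distributed according to the equilibrium measure $\rho(x)dx$. This is the probability measure for which, with some constant $l$, the function
\begin{equation}\label{Q}
Q(x)=V(x)+l-2\int\log|x-\xi|\,\rho(\xi)\,d\xi
\end{equation}
is zero on the support and nonnegative elsewhere.

Bleher and Eynard \cite{BE} studied the critical densities
\begin{equation}\label{model}
\rho(x)={\rm const}\,|x-c|^{2m}\sqrt{4-x^2},\qquad -2<c<2,
\end{equation}
with $m=1,2,\dots$. They made the ansatz that $\gamma_n$ and $\beta_n$ oscillate with a slowly varying amplitude $u(t)$, and obtained a pair of linear differential systems. Their Theorem 3.1 says that the pair is compatible when $u$ solves the Painlev\'e II hierarchy,
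\begin{equation}\label{PII}
\sum_{k=1}^m t_kR_k(u)+tu=0,
\end{equation}
where
\begin{equation}\label{Lenard}
R_0=u,\qquad R_{k+1}=uf_k-\tfrac14\,\partial_t^2R_k,\qquad \partial_tf_k=u\,\partial_tR_k,\quad f_k(0)=0 .
\end{equation}
The hierarchy had appeared for unitary matrices in \cite{PS}, and a version related to the nonlinear Schr\"odinger equation in \cite{HMPN}. For $m=1$ the double scaling limit was established in \cite{BDJ}, \cite{BI}, \cite{CK}, \cite{CKV}, and for a class of nonanalytic potentials in \cite{Shc}. For integer $m\ge2$ see the discussion in \cite[\S6.5.1]{Kui}.

Formula (\ref{model}) makes sense for every real $m>0$, while the recursion (\ref{Lenard}) does not. Matrix models with zeros of noninteger order were introduced in the physical papers \cite{AV}, \cite{Jan}. Their analogues at an end-point were studied in \cite{ABM}, where it is asked how such points are related to integrable flows. We address three questions about an interior zero:
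\begin{enumerate}
\item Which equation replaces (\ref{PII}) when the orders are real?
\item What are its solutions?
\item Which solutions occur as double scaling limits, and are there other limits?
\end{enumerate}

Write $y_\pm=\max(\pm y,0)$. A {\it power sum} is a finite sum
\begin{equation}\label{w}
w(y)=\sum_k\left(a_k^R\,y_+^{\kappa_k}+a_k^L\,y_-^{\kappa_k}\right)
\end{equation}
with real coefficients and distinct real exponents $\kappa_k>0$. We denote the largest exponent by $\kappa$, and call $w$ {\it proper} if both coefficients with this exponent are positive. The answers are as follows.

{\it Hierarchy of real order.} For each power sum $w$ and each smooth $u:\R\to\C$ we define a function $R_w(u)$ and a Lax pair, which is compatible if and only if $u$ solves the {\it string equation}
\begin{equation}\label{string}
R_w(u)+tu=0
\end{equation}
(Theorem \ref{T1}). The theorem of \cite{BE} is the case $w=\sum t_ky^{2k}$, $u$ real. Fractional powers of the mKdV recursion operator were defined in \cite{ABC}, through the scattering theory of decaying potentials. The solution needed here grows at $-\infty$, and our definition imposes no condition at infinity.

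{\it Global solutions.} For proper $w$, the solutions $u\in C^\infty(\R)$ of (\ref{string}) form a family $u_w(t;r)$, in one-to-one correspondence with the complex numbers $|r|\le1$ (Theorem \ref{T2}). For even polynomials $w$, pole-free solutions were constructed in \cite{CCG}; for $w=y^2$ they are the solutions of Ablowitz--Segur and Hastings--McLeod \cite{HM}. For $w=|y|^{2m}$ with any real $m>0$ we show that $u_w(t;1)$ is the only real solution with $\liminf_{t\to-\infty}u>0$, and we find its asymptotics at $-\infty$. If $m$ is not an integer, it decays at $+\infty$ only like $t^{-2m-2}$ (Theorem \ref{T5}).

{\it Double scaling limit.} Suppose that $\rho$ has one cut, with regular end-points near which $V$ is analytic, and one interior zero $c$. Suppose that near $c$ the ratio $(x-c)\rho'/\rho$ lies between two positive constants and $\rho$ has comparable sizes on the two sides; the exact conditions are in Section \ref{assump}. If
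\begin{equation}\label{RV}
\lim_{\delta\to0^+}\frac{\rho(c+\delta y)}{\rho(c+\delta)}=w_0(y)=y_+^{2m}+A\,y_-^{2m},\qquad m>0,\quad A>0,
\end{equation}
then $\gamma_n$ and $\beta_n$ oscillate with the amplitude $u_{w_0}(t;1)$. The lower terms of (\ref{w}) are produced by perturbing $V$ (Theorem \ref{T3}). Conversely, in this class of potentials a limiting amplitude exists only if (\ref{RV}) holds (Theorem \ref{T4}). For analytic $V$ and $m=1$ the formulas were proved in \cite[Theorem 1.7]{CKV}, with a sharper error term.

The proofs use several known ideas. These are the Gelfand--Dickey description of a hierarchy by a resolvent, the Riemann--Hilbert method of \cite{FIK}, \cite{DKMVZ} in the $\db$ form of \cite{MM}, the dressing method, the vanishing argument of \cite{Zh}, and the signed equilibrium measures of \cite{CK}. The dimension count in Proposition \ref{P1} is a familiar device for Toeplitz kernels, cf.\ \cite{MP}. The Wronskian argument in Section \ref{back} is modelled on the proof of the local Borg--Marchenko theorem in \cite{Ben}.

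Throughout, $z=x+i\eta$, $\C_\pm=\{\pm\eta>0\}$, $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices, and $F^*(z)=\overline{F(\bar z)}$, without transposition. If $F$ has an asymptotic series $\sum_{j\ge0}F^{(j)}z^{-j}$, then $F^{[J]}$ is the sum of its terms with $j\le J$.

\section{Nonlocal Hierarchy}

\subsection{Resolvent of the Dirac System}

For a continuous $u:\R\to\C$ consider the system
\begin{equation}\label{Dirac}
\partial_t\psi=B\psi,\qquad B(t,z)=-iz\sigma_3+U(t),\qquad U=\mat{0}{\bar u}{u}{0}.
\end{equation}
Such a system is always in the limit point case at $\pm\infty$, see e.g.\ \cite{CG}. That is, for $z\in\C_+$ there is, up to a factor, exactly one nonzero solution $\psi^\pm$ which is square integrable near $\pm\infty$, and it can be chosen analytic in $z$. These are the {\it Weyl solutions}. Every solution satisfies
\[
\partial_t\left(|\psi_1|^2-|\psi_2|^2\right)=2\eta\left(|\psi_1|^2+|\psi_2|^2\right).
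\]
Hence $\psi^-$ is characterized by $|\psi_2|\le|\psi_1|$ for all $t$, and $\psi^+$ by the opposite inequality, and both inequalities are then strict. The ratios $s^-=\psi_2^-/\psi_1^-$ and $s^+=\psi_1^+/\psi_2^+$ lie in the unit disc, and
\begin{equation}\label{Ric}
\partial_ts^-=u+2izs^--\bar u(s^-)^2,\qquad \partial_ts^+=\bar u-2izs^+-u(s^+)^2 .
\end{equation}
Define
\begin{equation}\label{G}
S=\mat{1}{s^+}{s^-}{1},\qquad G=S\sigma_3S^{-1}=\mat{f}{iq}{ip}{-f},\qquad z\in\C_+,
\end{equation}
and extend $G$ to $\C_-$ by $G=-\sigma_1G^*\sigma_1$, so that $f^*=f$ and $p^*=q$. Then $\partial_tG=[B,G]$ and $G^2=I$, that is,
\begin{equation}\label{rec}
zp=uf-\tfrac i2\partial_tp,\qquad zq=\bar uf+\tfrac i2\partial_tq,\qquad
\partial_tf=i(\bar up-uq),\qquad f^2=1+pq .
\end{equation}

For the rest of this section $u$ is $C^\infty$, and all estimates are locally uniform in $t$. By (\ref{Ric}), the function $h=1-|s^-|^2$ satisfies $\partial_th\ge4\eta-(4\eta+2|u|)h$. Integration over $[t-1,t]$ gives $h\ge C^{-1}\min(\eta,1)$, hence
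\begin{equation}\label{Gb}
|G(t,z)|\le C\left(1+|\eta|^{-1}\right).
\end{equation}
The first equation in (\ref{Ric}) has a unique formal solution $iu/(2z)+\dots$ in powers of $1/z$. The difference $e$ between $s^-$ and the $J$-th partial sum is bounded and satisfies $\partial_te=(2iz+O(1))e+O(z^{-J})$. Integrating over $[t-1,t]$ we get $e=O(z^{-J-1})$ as $z\to\infty$ in closed subsectors of $\C_+$. For $s^+$ we use $[t,t+1]$. Thus $G$ has an asymptotic series
\begin{equation}\label{Gs}
G\sim\sigma_3+iUz^{-1}+\dots
\end{equation}
in closed subsectors of $\C_\pm$. It is the same series in both half-planes, because (\ref{rec}) determines it from the first term. It can be differentiated in $t$, because $\partial_tG=[B,G]$ has an asymptotic series as well.

\subsection{Lax Pair}

Let $w$ be a power sum. Put $w_R(z)=\sum a_k^Rz^{\kappa_k}$ and $w_L(z)=\sum a_k^L(-z)^{\kappa_k}$, with principal branches, and extend $w$ as $w_R$ to $\Re z>0$ and as $w_L$ to $\Re z<0$. Let $F$ be continuous on $i\R\setminus\{0\}$, be $O(1/z)$ at $0$, and have the same asymptotic series at $\pm i\infty$. For $\varrho>0$ and an integer $J\ge\kappa+2$ set
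\begin{equation}\label{br}
\langle F\rangle=\frac1{2\pi i}\oint_{|z|=\varrho}wF^{[J]}\,dz
-\frac1{2\pi i}\int_{-i\infty}^{i\infty}(w_R-w_L)\left(F-1_{|z|>\varrho}F^{[J]}\right)dz .
\end{equation}
The integrals converge absolutely. Cauchy's theorem in the two half-annuli shows that $\langle F\rangle$ does not depend on $\varrho$. It also shows that nothing changes if we add to $F^{[J]}$ a function which is analytic and $O(z^{-J-1})$ in $|z|\ge\varrho$. In particular, $\langle F\rangle$ does not depend on $J$. We have $\langle F^*\rangle=\overline{\langle F\rangle}$. If $w$ is a polynomial, then $\langle F\rangle$ is the coefficient of $z^{-1}$ in the series of $wF$.

By (\ref{Gb}) and (\ref{Gs}) we may define
\begin{equation}\label{def}
\boxed{R_w(u)=\langle p\rangle,\qquad
D(t,y)=-it\sigma_3-i\left\langle\frac{G(t,z)}{z-y}\right\rangle,\quad \Re y\ne0 .}
\end{equation}
The matrix $D$ is traceless and analytic in $y$, and $D=\sigma_1D^*\sigma_1$. Since $\partial_tG=[B(z),G]$ and $B(z)=B(y)-i(z-y)\sigma_3$,
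\[
\partial_tD=-i\sigma_3+[B(y),D+it\sigma_3]-[\sigma_3,\langle G\rangle].
\]
Therefore
\begin{equation}\label{curv}
\partial_tD-\partial_yB-[B,D]=-[\sigma_3,\Sigma],\qquad
\Sigma=itU+\langle G\rangle=\mat{\langle f\rangle}{i\,\overline{(R_w+tu)}}{i(R_w+tu)}{-\langle f\rangle}.
\end{equation}

To compare with \cite{BE}, let $u$ be real. By uniqueness in (\ref{rec}), the formal series satisfy $q(z)=-p(-z)$ and $f(z)=f(-z)$. For the odd part $p_o=(p+q)/2$ of $p$, equations (\ref{rec}) give
\[
z(p-q)=-i\partial_tp_o,\qquad z\,\partial_tf=u\,\partial_tp_o,\qquad z^2p_o=zuf-\tfrac14\partial_t^2p_o .
\]
So $p_o\sim\sum R_kz^{-2k-1}$ and $f\sim1+\sum f_kz^{-2k-2}$, with $R_k,f_k$ from (\ref{Lenard}). If $w$ is a polynomial, $D$ is the polynomial part of $-i(w+t)G$. For $w=\sum t_ky^{2k}$, the constant conjugation which fixes $\sigma_1$ and sends $\sigma_3$ to $-\sigma_2$ turns $B$ and $D$ into the matrices $L$ and $D$ of \cite[\S3]{BE}. We have proved the following.

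\begin{theo}\label{T1}
Let $w$ be a power sum and let $u:\R\to\C$ be smooth. The systems
\begin{equation}\label{Lax}
\partial_t\Psi=B(t,y)\Psi,\qquad \partial_y\Psi=D(t,y)\Psi,\qquad \Re y\neq0,
\end{equation}
are compatible if and only if $R_w(u)+tu=0$. If $w=\sum t_ky^{2k}$ and $u$ is real, then $R_w=\sum t_kR_k$, and (\ref{Lax}) is conjugate to the Lax pair of \cite{BE}.
\end{theo}

\begin{rem}
For $w=|y|^{2m}$, $0<m<1$, and real $u$, definition (\ref{def}) reads
\[
R_w(u)=\frac{\sin\pi m}{\pi}\int_0^\infty\eta^{2m}\left(\frac{2u}{\eta}-G_{12}(t,i\eta)-G_{21}(t,i\eta)\right)d\eta .
\]
This has the form of Balakrishnan's formula for a fractional power of an operator. Its formal linearization at $u=0$ is $(-\partial_t^2/4)^mu$.
\end{rem}

\subsection{Analytic Properties of the Lax Matrix}

If $\varrho>|y|$, we may use $G^{[J]}/(z-y)$ in (\ref{br}) in place of the partial sum of $G/(z-y)$. Moving $\varrho$ to $1$, we obtain for $|y|\ne1$
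\[
\left\langle\frac G{z-y}\right\rangle=1_{|y|>1}\,w(y)G^{[J]}(y)+\int\frac{d\Omega(z)}{z-y}\,.
\]
Here $\Omega$ is the matrix measure on the unit circle and the imaginary axis which appears in (\ref{br}) for $F=G$, $\varrho=1$. Its mass is $\langle G\rangle$. Its density is $O(z^{-3})$ at infinity and $O(|z|^{\epsilon-1})$ at $0$, for some $0<\epsilon<1$. Near $0$ and $\infty$ the density continues analytically, with the same bounds, to sectors around the axis. So for small or large $y$ we can indent the contour to keep it at a distance of order $|y|$ from $y$. This gives, uniformly in $\Re y\ne0$,
\begin{align}
D&=O(|y|^{\epsilon-1}),&& y\to0,\label{D0}\\
D&=-i(w+t)G^{[J]}+i\Sigma\,y^{-1}+O(y^{-2}),&& y\to\infty.\label{Dinf}
\end{align}
By the Plemelj formula, $\langle G/(z-y)\rangle$ has the same jump on the imaginary axis as $wG$ (near $\pm i$ use another $\varrho$). Hence
\begin{equation}\label{Dhat}
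\widehat D=D+i(w+t)G\quad\text{is analytic in }\C_+\cup\C_- .
\end{equation}

\section{Global Solutions of the Hierarchy}

\subsection{Model Problem}

Section \ref{DSL} requires a wider class than proper power sums. Call a continuous real function $w$ on $\R$ {\it admissible} if for large $|x|$ it is locally Lipschitz and
\begin{equation}\label{adm}
w(x)\ge|x|^\epsilon,\qquad |xw'(x)|\le Cw(x),
\end{equation}
with some $\epsilon,C>0$. Put $\theta_t(x)=\int_0^xw(\xi)d\xi+tx$. Take a positive locally Lipschitz function $\lambda$ which equals $w+t$ for large $|x|$, and extend $e^{2i\theta_t}$ to $\C_+$ by
\begin{equation}\label{E}
E(z)=\exp\left(2i\theta_t(x)-2\eta\lambda(x)\right).
\end{equation}
Then $\db E=\left(i(w+t-\lambda)-\eta\lambda'\right)E$. By (\ref{adm}), with a smaller $\epsilon$,
\begin{equation}\label{maj}
|\db E|\le Ck_\epsilon,\qquad k_\epsilon(z)=(1+|x|)^{-1}\exp\left(-\epsilon|\eta|(1+|x|)^\epsilon\right)\in L^1(\C)\cap L^\infty(\C).
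\end{equation}
For $|r|\le1$ let
\[
L=\mat{1}{0}{rE}{1}\ \text{ in }\C_+,\qquad L=\mat{1}{\bar rE^*}{0}{1}\ \text{ in }\C_-,\qquad W=-\db L\ \text{ in }\C_\pm .
\]
The {\it model problem} is to find a matrix $M$, analytic in $\C_\pm$, such that $X=ML^{-1}$ extends continuously to $\C$ and tends to $I$ at infinity. The continuity of $X$ means that
\begin{equation}\label{jump}
M_+=M_-\,e^{-i\theta_t\sigma_3}\mat{1-|r|^2}{-\bar r}{r}{1}e^{i\theta_t\sigma_3}\quad\text{on }\R .
\end{equation}
The problem is unchanged if $E$ is replaced by a continuous $\widetilde E$ with the same boundary values and with $\widetilde E-E\to0$ at infinity. In particular it does not depend on $\lambda$.

Let $\Ca h(z)=\pi^{-1}\int h(\zeta)(z-\zeta)^{-1}dA(\zeta)$, where $dA$ is the area measure, and let $C_0$ be the space of continuous functions vanishing at infinity. The operator $\Ca$ inverts $\db$ and is bounded from $L^1\cap L^3$ to $C_0$. The functions $\Ca h$ with $|h|\le k_\epsilon$ form a precompact subset of $C_0$, since they are equicontinuous and dominated by $|z|^{-1}*k_\epsilon$. By the theorems of Morera and Liouville, the model problem is equivalent to
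\begin{equation}\label{IE}
X=I+\Ca(XW),\qquad X-I\in C_0 .
\end{equation}
For a solution we define
\begin{equation}\label{mom}
X^{(1)}=\frac1\pi\int XW\,dA=\lim_{z\to i\infty}z(M-I),\qquad u_w(t;r)=-2iX^{(1)}_{21}.
\end{equation}
To see that the limit equals the integral, use dominated convergence on $\Im\zeta<|z|/2$. The rest of $W$ is exponentially small in $L^1\cap L^3$.

\begin{prop}\label{P1}
Let $w$ be admissible and $|r|\le1$.

{\rm(a)} For each real $t$ the operator $X\mapsto X-\Ca(XW)$ is invertible on $C_0$. The model problem has a unique solution, and $\det M=1$, $M=\sigma_1M^*\sigma_1$.

{\rm(b)} The function $u=u_w(\cdot\,;r)$ is continuous. For $z\in\C_+$ the columns of $Me^{-itz\sigma_3}$ are Weyl solutions $\psi^-,\psi^+$ of (\ref{Dirac}).

{\rm(c)} The function $u$ determines the function $re^{2i\theta_0}$ on $\R$.
\end{prop}

\begin{proof}
(a) By compactness it is enough to show that a row $X=(X_1,X_2)\in C_0$ with $X=\Ca(XW)$ is zero. By Minkowski's inequality,
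\[
\|X(\cdot+i\eta)\|_{L^2(\R)}\le C\int\frac{k_\epsilon(\zeta)\,dA(\zeta)}{|\eta-\Im\zeta|^{1/2}}\le C'\int\frac{dx}{(1+|x|)^{1+\epsilon/2}},
\]
uniformly in $\eta$. So $M=XL$ belongs to the Hardy spaces $H^2(\C_\pm)$, and $M_+$ is orthogonal to $M_-$. The real part of this relation is
\[
\int_\R\left(|X_1+rEX_2|^2+(1-|r|^2)|X_2|^2\right)dx=0 .
\]
If $|r|<1$, then $X=0$ on $\R$, and so $M=0$. If $|r|=1$, then $X_1=-rEX_2$ on $\R$, where $X_2=M_2$ is analytic in $\C_+$ and $X_1=M_1$ is analytic in $\C_-$. For each $0\le a\le1$, the row equal to $(0,e^{iaz}X_2)$ in $\C_+$ and to $(e^{i(a-1)z}X_1,0)$ in $\C_-$ solves the homogeneous problem with $t$ replaced by $t-\frac12$. By compactness these rows span a finite-dimensional space. This forces $X_2=0$ on $\R$, and again $M=0$. The determinant is $1$ by Liouville's theorem, and the symmetry follows from uniqueness.

(b) On any half-line $t\ge t_0$ we can take $\lambda=\lambda_0+t$, so that $E=e^{2itz}E_0$ and $W=e^{-itz\sigma_3}W_0e^{itz\sigma_3}$. First replace $W$ by $1_{|z|<j}W$. For $t$ in a compact interval and $j$ large, (\ref{IE}) is still uniquely solvable, and its solution is smooth in $t$ and analytic at infinity. The function $\partial_tX+iz[\sigma_3,X]$ solves the same $\db$ equation as $X$ and tends to $i[\sigma_3,X^{(1)}]$. Hence
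\[
\partial_tX+iz[\sigma_3,X]=i[\sigma_3,X^{(1)}]\,X .
\]
As $j\to\infty$, $X$ and $X^{(1)}$ converge uniformly on the interval. So $X^{(1)}$ is continuous, and the equation, integrated in $t$, passes to the limit. By the symmetry, $i[\sigma_3,X^{(1)}]=U$. Thus $Me^{-itz\sigma_3}$ solves (\ref{Dirac}).

On $\R$ we have $X_{22}=\overline{X_{11}}$, $X_{21}=\overline{X_{12}}$ and $|X_{11}|^2-|X_{12}|^2=1$. For the boundary values from $\C_+$ this gives
\begin{equation}\label{flux}
|M_{11}|^2-|M_{21}|^2=1-|r|^2,\qquad |M_{22}|^2-|M_{12}|^2=1,\qquad |M_{11}|\ge|X_{11}|-|X_{12}|>0 .
\end{equation}
So $M_{11}$ and $M_{22}$ have no real zeros. They tend to $1$ at infinity and depend continuously on $t$ in the uniform norm, so the number of their zeros in $\C_+$ is constant. As $t\to+\infty$, $W\to0$ in $L^1\cap L^3$, hence $M_{11},M_{22}\to1$ uniformly, and there are no zeros. The maximum principle now gives $|M_{21}|\le|M_{11}|$ and $|M_{12}|\le|M_{22}|$ in $\C_+$ for all $t$. These inequalities characterize $\psi^-$ and $\psi^+$.

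(c) By (b), $u$ determines the columns of $M$ in $\C_+$ up to factors independent of $t$. The factors are fixed by $M_{11},M_{22}\to1$ as $t\to+\infty$. The symmetry gives $M$ in $\C_-$, and hence the jump (\ref{jump}).
\end{proof}

\begin{lem}\label{stab}
Let $W,X$ be as in Proposition \ref{P1}. Suppose that $X_N-I\in C_0$ and $\db X_N=X_N(W_N+W_N')$, where $|W_N|\le Ck_\epsilon$, $W_N\to W$ weakly, and $W'_N\to0$ in $L^1\cap L^3$. Then $X_N\to X$ uniformly, and $\pi^{-1}\int X_N(W_N+W'_N)\,dA\to X^{(1)}$.
\end{lem}

\begin{proof}
Let $a_N=1/\|X_N\|_\infty\le1$. By the integral equation and precompactness, each subsequence has a further subsequence along which $a_N\to a$ and $a_NX_N$ converges uniformly. The limit $X_\infty$ has norm $1$ and satisfies $X_\infty=aI+\Ca(X_\infty W)$. By Proposition \ref{P1}(a), $X_\infty=aX$. Hence $a\neq0$ and $X_N\to X$. The convergence of the integrals follows from the assumptions on $W_N$ and $W_N'$.
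\end{proof}

\subsection{From the Model Problem to the String Equation}\label{forth}

Let $w$ be a proper power sum. Then $\theta_t$ extends analytically to $\Re z>0$ and to $\Re z<0$. Fix a small $\alpha_0>0$. For large $z\in\C_+$ within the angle $2\alpha_0$ of $\R$,
\[
\Im\theta_t(z)\ge C^{-1}\eta|x|^\kappa,\qquad \theta_t(z)=\theta_t(x)+i\eta(w(x)+t)+O(\eta^2|x|^{\kappa-1}),
\]
so that $e^{2i\theta_t(z)}-E(z)\to0$ there. We may therefore use an extension $\widetilde E=e^{2itz}\widetilde E_0$ which for large $z$ equals $\chi(\arg z)e^{2i\theta_t(z)}$. Here $\chi$ is smooth, equal to $1$ within the angle $\alpha_0$ of $\R$ and to $0$ beyond $2\alpha_0$. The corresponding $\widetilde W$ and all its $t$-derivatives decay faster than any power of $z$. The operator in (\ref{IE}) remains invertible, since the homogeneous problem is unchanged. It follows that $u=u_w(\cdot\,;r)$ is $C^\infty$, and that $\widetilde X$ has an asymptotic series in $1/z$, uniformly in all directions.

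Put $\Psi=Me^{-i\theta_t(z)\sigma_3}$. By Proposition \ref{P1}, $G=M\sigma_3M^{-1}$, and so
\[
D_1:=(\partial_z\Psi)\Psi^{-1}=(\partial_zM)M^{-1}-i(w+t)G .
\]
The jump of $\Psi$ on $\R\setminus\{0\}$ is constant, so $D_1$ is analytic for $\Re z\ne0$. By (\ref{Dhat}), $D-D_1$ is analytic in $\C\setminus\{0\}$.

By (\ref{jump}), $M$ continues from $\C_+$ to the sector $-\pi/2<\arg z<3\pi/2$ and has a limit at its vertex. A symmetric statement holds for $\C_-$. Cauchy's estimate gives $\partial_zM=o(1/z)$. Together with (\ref{D0}) this shows that $D-D_1$ is entire.

For large $z$ within the angle $\alpha_0$ of $\R$, $\widetilde X$ is analytic, and $\Psi$ equals $\widetilde Xe^{-i\theta_t\sigma_3}$ times a constant matrix. In closed subsectors of $\C_\pm$, $M-\widetilde X$ decays faster than any power. In particular $\widetilde X\sigma_3\widetilde X^{-1}$ has the series (\ref{Gs}). Applying Cauchy's estimate to $\widetilde X$ in the first region and to $M$ in the second, we get
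\[
D_1=-i(w+t)G^{[J]}+O(z^{-2})
\]
in all directions. By (\ref{Dinf}), $D-D_1=i\Sigma/z+O(z^{-2})$. An entire function with this behavior is zero. Hence $\Sigma=0$, and $u$ solves (\ref{string}).

\subsection{From the String Equation to the Model Problem}\label{back}

Let $w$ be proper, and let $u\in C^\infty(\R)$ be any solution of (\ref{string}). Then $\Sigma=\nu\sigma_3$, where $\nu=\langle f\rangle$ is real. By (\ref{rec}), $\partial_t\nu=i(\bar uR_w-u\overline{R_w})=0$.

{\it The Lax pair preserves the Weyl solutions.} Normalize $\psi=\psi^+$ by $\psi_2(0,z)=1$. By Theorem \ref{T1}, $(\partial_z-D)\psi$ solves (\ref{Dirac}). So the Wronskian
\[
h(z)=\det\left(\psi,(\partial_z-D)\psi\right)
\]
does not depend on $t$. Since $\psi$ is an eigenvector of $G$, we can replace $D$ by $\widehat D$ in this formula. Hence $h$ is analytic in $\C_+$. We evaluate it at an arbitrary $t\ge0$, where
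\[
\psi=\psi_2\binom{s^+}{1},\qquad \psi_2=\exp\int_0^t(iz+us^+)\,dt'.
\]
The derivative of $\psi_2$ drops out of $h$, and $s^+$, $\partial_zs^+$ are bounded for $\eta\ge1$. By (\ref{Dinf}),
\[
|h(z)|\le C_t|z|^\kappa e^{-2t\eta},\qquad \eta\ge1 .
\]
A nonzero analytic function of polynomial growth in a half-plane cannot decay faster than every exponential in the normal direction. So $h=0$, and $(\partial_z-D)\psi^+$ is a multiple of $\psi^+$. The same argument with $t\le0$ applies to $\psi^-$.

{\it Construction of $M$.} Put $\Psi_0=(\psi^-,\psi^+)$, so that $G\Psi_0=\Psi_0\sigma_3$. We have shown that $(\partial_z-D-iwG)\Psi_0$ equals $\Psi_0$ times a diagonal matrix. This matrix is independent of $t$ and, by (\ref{Dhat}), analytic in $\C_+$. We remove it by multiplying $\psi^\pm$ by nonvanishing analytic functions of $z$. Then $M=\Psi_0e^{itz\sigma_3}$ satisfies
\[
\partial_zM=\widehat DM,\qquad M=S\operatorname{diag}(M_{11},M_{22}).
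\]
In closed subsectors of $\C_+$ we have $\widehat D=i\nu\sigma_3/z+O(z^{-2})$ and $S\to I$. So $Mz^{-i\nu\sigma_3}$ tends there to an invertible diagonal matrix. This matrix does not depend on $t$, because $\partial_t\log M_{11}=\bar us^-\to0$ and $\partial_t\log M_{22}=us^+\to0$. We normalize it to be $I$, so that $\det M=1$, and define $M=\sigma_1M^*\sigma_1$ in $\C_-$.

In each quadrant $\Psi=Me^{-i\theta_t\sigma_3}$ solves both systems (\ref{Lax}), and so it continues analytically across the adjacent real half-axis. Therefore $\Psi_+=\Psi_-K_R$ for $x>0$ and $\Psi_+=\Psi_-K_L$ for $x<0$, where $K_R,K_L$ are independent of $x$ and $t$. By (\ref{D0}), $\Psi$ has a limit at $0$ in each closed quadrant. The limits in the two upper quadrants agree, since both equal $\lim_{\eta\to0^+}M(i\eta)$. The same is true of the lower ones. Thus $M$ is continuous in each closed half-plane, and
\begin{equation}\label{KK}
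K_R=K_L .
\end{equation}

{\it Behavior near the real axis.} By (\ref{Dinf}), the substitution $\Psi=S^{[J]}\Psi_1$ turns $\partial_x\Psi=D\Psi$ into a system with the matrix
\[
-i\left(w+t-\nu/x\right)\sigma_3+O(x^{-2}).
\]
Its main part is skew-Hermitian and the remainder is integrable. Hence, with a constant matrix $(c_{jk})$,
\begin{equation}\label{real}
\Psi_+(x)=(I+o(1))\,x^{i\nu\sigma_3}e^{-i\theta_t\sigma_3}(c_{jk}),\qquad x\to+\infty .
\end{equation}
So $M$ is bounded on both sides of the sector $0\le\arg z\le\alpha_0$. Inside it, $|M|\le C\exp(C|z|^{\kappa+1})$ by the differential equation. As $\alpha_0$ is small, $M$ is bounded in the sector by the Phragm\'en--Lindel\"of principle.

If a bounded analytic function in a sector has limits at infinity along both sides, then the limits are equal and are attained uniformly \cite[\S5.6]{Tit}. We apply this to $z^{-i\nu}M_{11}$, $z^{i\nu}M_{22}$ and $z^{-i\nu}e^{2i\theta_t}M_{12}$, and find $c_{11}=c_{22}=1$, $c_{12}=0$. Put $r_R=c_{21}$. Applying it next to $M_{12}$ and $z^{i\nu}M_{21}-r_Re^{2i\theta_t}$, we obtain
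\begin{equation}\label{unif}
M=(I+o(1))\,z^{i\nu\sigma_3}\mat{1}{0}{r_Re^{2i\theta_t(z)}}{1}
\end{equation}
uniformly in the sector. The same holds in $\pi-\alpha_0\le\arg z\le\pi$, with a constant $r_L$. The symmetry gives the behavior in $\C_-$, with the principal branch of $z^{i\nu}$. Computing $\Psi_-^{-1}\Psi_+$ as $x\to\pm\infty$, we get
\[
K_R=\mat{1}{-\bar r_R}{0}{1}\mat{1}{0}{r_R}{1},\qquad
K_L=\mat{1}{-\bar r_L}{0}{1}e^{-2\pi\nu\sigma_3}\mat{1}{0}{r_L}{1}.
\]
The second row of (\ref{KK}) yields $\nu=0$ and $r_R=r_L=r$. The first entry of $\Psi_-^{-1}\Psi_+$ is
\[
1-|r|^2=|(M_+)_{11}|^2-|(M_+)_{21}|^2,
\]
which is nonnegative because $|s^-|<1$. Thus $|r|\le1$, and by (\ref{unif}), $M$ solves the model problem. Finally, $s^-=iu/(2z)+O(z^{-2})$ and (\ref{mom}) give $u=u_w(\cdot\,;r)$. With Section \ref{forth} and Proposition \ref{P1}(c), this proves the following.

\begin{theo}\label{T2}
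Let $w$ be a proper power sum. The map $r\mapsto u_w(\cdot\,;r)$ is a bijection from the disc $|r|\le1$ onto the set of all $C^\infty$ solutions $u:\R\to\C$ of the equation $R_w(u)+tu=0$.
\end{theo}

\section{Recurrence Coefficients at a Zero of Real Order}\label{DSL}

\subsection{Assumptions and Scaling}\label{assump}

We impose three conditions.

\begin{itemize}
\item[(H1)] $V\in C^1(\R)$, $V(x)/\log|x|\to+\infty$ as $|x|\to\infty$, and $V'e^{-V}$ is bounded.
\item[(H2)] The equilibrium measure has a continuous density $\rho$ with support $[-2,2]$, and $Q>0$ off the support. The potential is real analytic near $\pm2$, and $\rho(x)/\sqrt{4-x^2}$ has finite positive limits there.
\item[(H3)] The density is positive and $C^1$ on $(-2,2)\setminus\{c\}$, where $c=2\cos\alpha$, $0<\alpha<\pi$. With some $\kappa_*,C>0$, for small $x\ne0$,
\[
\kappa_*\le\frac{x\rho'(c+x)}{\rho(c+x)}\le C,\qquad \frac{\rho(c-x)}{\rho(c+x)}\le C .
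\]
\end{itemize}

For an example take $\rho=C_1w_0(x-c)\sqrt{4-x^2}$, with $w_0$ from (\ref{RV}) and $C_1$ the normalizing constant. Define $V$ by (\ref{Q}), with $Q'=2\pi C_1w_0(x-c)\sqrt{x^2-4}\,\operatorname{sgn}x$ for $|x|>2$. Then (H1)--(H3) hold with any $0<\kappa_*<2m$. This includes (\ref{model}) for all real $m>0$.

For large $N$ let $\delta=\delta_N$ be the small positive root of
\begin{equation}\label{delta}
\pi N\delta\,\rho(c+\delta)=1 .
\end{equation}
Then $\delta\to0$ and $N\delta\to\infty$. In the example, $\delta\sim{\rm const}\,N^{-1/(2m+1)}$. The double scaling limit is
\begin{equation}\label{scal}
n,N\to\infty,\qquad \frac{(n-N)\,\delta}{2\sin\alpha}\to t\in\R .
\end{equation}
Put $T=n/N$, so that $T\to1$. In the Appendix we construct a signed measure $\mu_T$ of mass $T$ on a segment $[a(T),b(T)]$ which depends analytically on $T$. Define
\begin{equation}\label{phi}
\gamma(T)=\frac{b-a}4,\qquad \beta(T)=\frac{a+b}2,\qquad \varphi_n=\pi N\mu_T([c,\infty)).
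\end{equation}
By (\ref{arc}), $\varphi_{n+1}-\varphi_n\to\alpha$.

To produce the lower terms of the hierarchy, let $v$ be zero or a power sum with exponents less than $\kappa_*$. Take $\chi\in C_0^\infty(-2,2)$ equal to $1$ near $c$, and set
\begin{equation}\label{VN}
V_N(x)=V(x)+2\int\log|x-\xi|\,\rho^1_N(\xi)\,d\xi,\qquad
\rho_N^1(x)=\frac1{\pi N}\frac d{dx}\left[\chi(x)\int_0^{(x-c)/\delta}v(y)\,dy\right].
\end{equation}
The function $\rho_N^1$ is H\"older continuous and has zero integral on each side of $c$. From now on $\gamma_n,\beta_n$ refer to the weight $e^{-NV_N}$. If $v=0$, then $V_N=V$.

By (H3) and the Arzel\`a--Ascoli theorem, every sequence of $N$ has a subsequence along which
\begin{equation}\label{sub}
\rho(c+\delta y)/\rho(c+\delta)\to w_0(y)\quad\text{locally uniformly on }\R,
\end{equation}
and then $w=w_0+v$ is admissible. Until Theorem \ref{T3} we work along such a subsequence, and do not assume that $w_0$ is a power.

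Let $\tilde\mu=\mu_T+\rho_N^1dx$, and define
\[
\Theta(x)=-\pi N\tilde\mu([x,\infty)),\qquad w_N(y)=\delta\,\Theta'(c+\delta y).
\]
Then $\Theta(c)=-\varphi_n$. Restrict $c+\delta y$ to a compact subset of $(-2,2)$. The function $w_N$ is a sum of three terms.
\begin{itemize}
\item The term from $\rho$ is the ratio in (\ref{sub}). For $|y|\ge1$ it is at least $C^{-1}|y|^{\kappa_*}$, and its logarithmic derivative is $O(1/y)$.
\item By (\ref{arc}), the term from $\mu_T-\mu_1$ is bounded, has derivative $O(\delta)$, and tends to $t$ locally uniformly.
\item The term from $\rho^1_N$ equals $v(y)$ for small $\delta y$. For $|y|\ge1$ it is $O(|y|^{\kappa'})$, with derivative $O(|y|^{\kappa'-1})$, where $\kappa'<\kappa_*$.
\end{itemize}
Consequently,
\begin{equation}\label{wN}
w_N\to w+t\ \text{ locally uniformly, and $w_N$ satisfies (\ref{adm}) for $|y|\ge y_0$,}
\end{equation}
with $y_0,\epsilon,C$ independent of $N$.

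\subsection{Approximate Solution of the Riemann--Hilbert Problem}\label{glue}

By \cite{FIK} (see also \cite{De}), there is a matrix $Y$, analytic in $\C_\pm$ and continuous up to $\R$, such that
\[
Y_+=Y_-\mat{1}{e^{-NV_N}}{0}{1},\qquad Y=\left(I+Y^{(1)}z^{-1}+O(z^{-2})\right)z^{n\sigma_3}.
\]
It has $Y_{11}=P_n$, and
\begin{equation}\label{Y}
\gamma_n^2=Y^{(1)}_{12}Y^{(1)}_{21},\qquad \beta_n=Y_{11}^{(1)}(n)-Y^{(1)}_{11}(n+1).
\end{equation}
Let $g(z)=\int\log(z-\xi)\,d\tilde\mu(\xi)$, and take $l_T,Q_T$ from the Appendix. The matrix
\[
Z=e^{-Nl_T\sigma_3/2}\,Y\,e^{-N(g-l_T/2)\sigma_3}
\]
tends to $I$ at infinity, and its jump is
\begin{equation}\label{Zj}
\mat{e^{2i\Theta}}{1}{0}{e^{-2i\Theta}}=\mat{1}{0}{e^{-2i\Theta}}{1}i\sigma_2\mat{1}{0}{e^{2i\Theta}}{1}\ \text{ on }[a,b],\qquad
\mat{1}{e^{-NQ_T}}{0}{1}\ \text{ elsewhere}.
\end{equation}
The matrix
\[
P(z)=\left(\frac{z-b}{z-a}\right)^{\sigma_2/4}=I-\gamma(T)\sigma_2z^{-1}+\dots
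\]
has the jump $i\sigma_2$ on $(a,b)$. Near $b$, the function $Q_T$ continues from $x>b$ as $(z-b)^{3/2}$ times an analytic function which is positive at $b$, and $e^{2i\Theta}=e^{N(Q_T)_+}$ for $x<b$.

For such data the Airy parametrix \cite{DKMVZ}, \cite[\S7.6]{De} gives the following, once the opening of lenses is undone. In a small fixed disc $|z-2|\le d$ there is a bounded matrix $A_R$ with determinant $1$, analytic off $\R$, which has exactly the jump (\ref{Zj}). For $d/2\le|z-2|\le d$ and $z\in\C_\pm$ it satisfies
\begin{equation}\label{Airy}
A_R=\left(I+O(N^{-1})\right)P\mat{1}{0}{\pm1_{\mathcal L}\,e^{NQ_T(z)}}{1},\qquad \mathcal L=\left\{|\arg Q_T^{2/3}|>2\pi/3\right\},
\end{equation}
uniformly for $T$ near $1$. The construction uses only the local form of $Q_T$ and $P$. There is a corresponding matrix $A_L$ near $-2$. We take $d$ so small that the two discs do not meet the support of $\chi$.

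No parametrix will be constructed at $c$. Choose smooth cutoff functions with bounded gradients as follows:
\begin{itemize}
\item $\chi_0(y)$ has compact support in $\R$ and equals $1$ for $|y|\le y_0$;
\item $\chi_1(z)$ equals $1$ near $[-2+d/2,2-d/2]$ and is supported in $|x|<2-d/4$, $|\eta|<1$;
\item $\chi_2(z)$ equals $1$ for real $|x|\ge2+d/2$ and is supported in $|x|>2+d/4$, $|\eta|<1$;
\item $\chi_R,\chi_L$ are supported in $|z\mp2|<d$ and equal $1$ for $|z\mp2|\le d/2$.
\end{itemize}
With $\lambda_N=(1-\chi_0)w_N+\chi_0$, define in $\C_+$
\[
E_N=\chi_1\exp\left(2i\Theta(x)-\frac{2\eta}\delta\,\lambda_N\Big(\frac{x-c}\delta\Big)\right),\qquad F_N=\chi_2\,e^{-NQ_T(x)},
\]
and set
\begin{gather*}
A_0=P\mat{1}{F_N}{E_N}{1}\ \text{ in }\C_+,\qquad A_0=P\mat{1}{0}{-E_N^*}{1}\ \text{ in }\C_-,\\
\mathcal A=(1-\chi_R-\chi_L)A_0+\chi_RA_R+\chi_LA_L .
\end{gather*}
The jump relation is linear, so $\mathcal A$ has exactly the jump (\ref{Zj}).

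On the two annuli, $A_R$ and $A_L$ differ from $A_0$ by $O(1/N)$. Indeed, for small $\eta>0$ on the side of the cut, Taylor's formula gives
\[
e^{NQ_T(z)}-E_N(z)=O\left(N\eta^2e^{-N\eta/C}\right)=O(1/N).
\]
On the rest of the annuli both $1_{\mathcal L}e^{NQ_T}$ and $E_N$ are exponentially small. By (H1) and (\ref{QT}), $F_N$ and $\db F_N$ are exponentially small in $L^1\cap L^\infty$. Since $\det A_0=1$, the matrix $\mathcal A$ is invertible, and $\mathcal A^{\pm1}$ are bounded uniformly in $N$ outside the discs $|z\mp2|<d/2$.

The ratio $\Xi=Z\mathcal A^{-1}$ is continuous on $\C$, tends to $I$, and satisfies $\db\Xi=-\Xi\,(\db\mathcal A)\mathcal A^{-1}$, where $\db\mathcal A$ is taken off $\R$. We split $(\db\mathcal A)\mathcal A^{-1}$ into the terms containing $\db E_N$ or $\db E_N^*$, and a remainder. By the estimates above, the remainder is $O(1/N)$ in $L^1\cap L^\infty$. In a fixed neighborhood of $c$,
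\begin{equation}\label{loc}
(\db\mathcal A)\mathcal A^{-1}=\widetilde P\mat{0}{1_{\C_-}\db E_N^*}{1_{\C_+}\db E_N}{0}\widetilde P^{-1},
\end{equation}
where $\widetilde P$ is the analytic continuation of $P$ from $\C_+$.

\subsection{Passage to the Limit}

Let $P_c=(i\tan\frac\alpha2)^{\sigma_2/2}$ be the value of $\widetilde P(c)$ at $T=1$. Put
\[
\Pi=P_c\,e^{i\varphi_n\sigma_3},\qquad X_N(y)=\Pi^{-1}\,\Xi(c+\delta y)\,\Pi,\qquad y\in\C .
\]
The splitting above gives $\db X_N=X_N(W_N+W'_N)$. The remainder $W'_N$ is $O(1/(N\delta))$ in $L^1$ and $O(\delta/N)$ in $L^\infty$, so it tends to zero.

By (\ref{wN}), the computation leading to (\ref{maj}) gives $|W_N|\le Ck_\epsilon$. The term with $\db\chi_1$ obeys this bound too, because it carries a factor $\delta$, and $|y|\le C/\delta$ on its support. Also by (\ref{wN}), $e^{2i\varphi_n}E_N(c+\delta y)$ converges locally uniformly to a function (\ref{E}). So (\ref{loc}) shows that $W_N$ converges weakly to the matrix $W$ of the model problem with $r=1$. By Lemma \ref{stab},
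\[
Z^{(1)}=-\gamma(T)\sigma_2+\delta\,\Pi X^{(1)}\Pi^{-1}+o(\delta).
\]

Write $u=u_w(t;1)$ and $\tilde u_n=ue^{-2i\varphi_n}$. By the symmetry and $\det M=1$,
\[
e^{i\varphi_n\sigma_3}X^{(1)}e^{-i\varphi_n\sigma_3}=X^{(1)}_{11}\sigma_3+\tfrac12\Re\tilde u_n\,\sigma_2-\tfrac12\Im\tilde u_n\,\sigma_1 .
\]
Conjugation by $P_c$ fixes $\sigma_2$, and
\[
P_c\sigma_1P_c^{-1}=-i\cot\alpha\,\sigma_1+\frac{\sigma_3}{\sin\alpha},\qquad
P_c\sigma_3P_c^{-1}=-i\cot\alpha\,\sigma_3-\frac{\sigma_1}{\sin\alpha}.
\]
Therefore
\begin{align*}
\gamma_n^2=Z^{(1)}_{12}Z^{(1)}_{21}&=\left(\gamma(T)-\tfrac\delta2\Re\tilde u_n\right)^2+o(\delta),\\
Z^{(1)}_{11}&=-i\delta X_{11}^{(1)}\cot\alpha-\frac{\delta\,\Im\tilde u_n}{2\sin\alpha}+o(\delta).
\end{align*}
We have $Y_{11}^{(1)}=Z_{11}^{(1)}-N\int x\,d\tilde\mu$. When $n$ increases by one, $N\int x\,d\tilde\mu$ increases by $\beta(T)+O(1/N)$, by (\ref{arc}). The limit $t$ does not change, and
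\[
\Im\tilde u_{n+1}-\Im\tilde u_n=-2\sin\alpha\,\Re\left(\tilde u_ne^{-i\alpha}\right)+o(1).
\]
Substituting in (\ref{Y}), we obtain
\begin{equation}\label{main}
\boxed{\begin{aligned}
\gamma_n&=\gamma(n/N)-\frac\delta2\,\Re\left(u(t)e^{-2i\varphi_n}\right)+o(\delta),\\
\beta_n&=\beta(n/N)-\delta\,\Re\left(u(t)e^{-i(2\varphi_n+\alpha)}\right)+o(\delta).
\end{aligned}}
\end{equation}
Under (\ref{RV}), relation (\ref{sub}) holds along the whole sequence. Moreover $\kappa_*\le2m$, so $w_0+v$ is a proper power sum. This gives the following result.

\begin{theo}\label{T3}
Assume {\rm(H1)--(H3)} and (\ref{RV}). Let $v$ be zero or a power sum with exponents less than $\kappa_*$, and let $w=w_0+v$. Then in the limit (\ref{scal}) the recurrence coefficients for the potential (\ref{VN}) satisfy (\ref{main}), where $u=u_w(\cdot\,;1)$ is a solution of $R_w(u)+tu=0$.
\end{theo}

By the example in Section \ref{assump}, every proper power sum whose leading coefficient $a^R$ equals $1$ occurs in this way.

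\subsection{Necessity of the Power Law}

Let $v=0$, and assume only (H1)--(H3). Suppose that there is a function $u:\R\to\C$ such that (\ref{main}) holds in every limit (\ref{scal}). Along a subsequence satisfying (\ref{sub}), we have proved (\ref{main}) with $u_{w_0}(t;1)$ in place of $u(t)$. Since $\sin\alpha\ne0$, the two formulas in (\ref{main}) determine the amplitude. Hence $u=u_{w_0}(\cdot\,;1)$.

By Proposition \ref{P1}(c), $w_0$ is the same for all subsequences, so (\ref{sub}) holds along the whole sequence. By (\ref{delta}) and the monotonicity of $\rho$ to the right of $c$, $1\le\delta_N/\delta_{N+1}\le1+1/N$. Thus (\ref{sub}) holds as $\delta\to0^+$ through all values. It follows that $w_0(\xi y)=w_0(\xi)w_0(y)$ for $\xi>0$. The function $w_0$ is continuous, is positive off $0$, and satisfies $w_0(y)\ge y^{\kappa_*}$ for $y\ge1$. So it has the form (\ref{RV}), and we have proved the converse of Theorem \ref{T3}.

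\begin{theo}\label{T4}
Assume {\rm(H1)--(H3)}, and take the weight $e^{-NV}$. A function $u$ for which (\ref{main}) holds in every limit (\ref{scal}) exists if and only if (\ref{RV}) holds with some real $m>0$ and $A>0$. In that case $u=u_{w_0}(\cdot\,;1)$, and different pairs $(m,A)$ give different functions $u$.
\end{theo}

\section{The Hastings--McLeod Solution of Real Order}

In this section $w=|y|^{2m}$ with $m>0$, and $u(t;r)=u_w(t;r)$. Since $\theta_t$ is odd, $\overline{M(-\bar z)}$ solves the model problem with $\bar r$ in place of $r$. So $\overline{u(t;r)}=u(t;\bar r)$, and by Theorem \ref{T2} the real solutions are those with $-1\le r\le1$.

{\it The limit $t\to+\infty$.} Let $\vartheta$ be homogeneous of degree $2m+1$ on the closed upper half-plane, smooth off $0$, equal to $\theta_0(z)$ within the angle $\alpha_0$ of $\R$, and such that $\Im\vartheta>0$ in $\C_+$. As in Section \ref{forth}, we may use the extension $\widetilde E=e^{2itz+2i\vartheta}$. Then $\widetilde X\to I$ uniformly as $t\to+\infty$, and by (\ref{mom}),
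\[
u(t;r)=-\frac{4r}\pi\int_{\C_+}\widetilde X_{22}\,e^{2itz+2i\vartheta}\,\db\vartheta\,dA .
\]
The integrand is supported in $\alpha_0\le\arg z\le\pi-\alpha_0$. Replace $z$ by $z/t$ and use dominated convergence. Then apply Stokes' formula to this sector and turn its sides to the imaginary axis. The right and left values of $\theta_0(i\eta)$ differ by $-2\sin(\pi m)\,\eta^{2m+1}/(2m+1)$, so
\begin{equation}\label{plus}
t^{2m+2}u(t;r)\to-\frac{4r}\pi\int_{\C_+}e^{2iz}\,\db\vartheta\,dA
=\frac{4r\sin\pi m}{\pi(2m+1)}\int_0^\infty e^{-2\eta}\eta^{2m+1}d\eta .
\end{equation}

{\it The limit $t\to-\infty$ for $r=1$.} Write the argument of $M$ as $|t|^{1/(2m)}z$, and put $\Lambda=|t|^{1+1/(2m)}$. The phase becomes $\Lambda\theta(x)$, where $\theta=\theta_{-1}$ and $\theta'=|x|^{2m}-1$. Define $a>0$ by
\begin{equation}\label{a}
\int_{-a}^a\frac{\theta'(\xi)\,d\xi}{\sqrt{a^2-\xi^2}}=0,\qquad\text{that is,}\qquad a^{2m}=\frac{\sqrt\pi\,\Gamma(m+1)}{\Gamma(m+\frac12)},
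\end{equation}
and let
\[
g(z)=\frac{\sqrt{z^2-a^2}}\pi\int_{-a}^a\frac{\theta(\xi)\,d\xi}{(z-\xi)\sqrt{a^2-\xi^2}},\qquad \sqrt{z^2-a^2}\sim z .
\]
Then $g_++g_-=2\theta$ on $[-a,a]$, $g=\theta$ at $\pm a$, and $g=O(1/z)$ because $\theta$ is odd. The derivative $g'$ is given by the same formula with $\theta'$ in place of $\theta$. Indeed, the difference of the two, multiplied by $\sqrt{z^2-a^2}$, is entire, and it tends to zero by (\ref{a}) and the evenness of $\theta'$. Hence on $\R$
\[
\theta'-g'_\pm=\left(\sqrt{x^2-a^2}\right)_\pm h(x),\qquad
h(x)=\frac x\pi\int_{-a}^a\frac{|x|^{2m}-|\xi|^{2m}}{x^2-\xi^2}\,\frac{d\xi}{\sqrt{a^2-\xi^2}} .
\]
The function $h$ is continuous, is analytic near $\pm a$, and has the sign of $x$.

Put $Z=Me^{-i\Lambda g\sigma_3}$ in $\C_+$ and $Z=Me^{-i\Lambda g\sigma_3}(-i\sigma_2)$ in $\C_-$. By (\ref{jump}), for $|x|>a$ the matrix $Z$ has the first jump in (\ref{Zj}), with $\Theta=\Lambda(\theta-g)$ and $\Theta'>0$. For $|x|<a$ it has the second jump, with $NQ_T$ replaced by
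\[
-i\Lambda(g_+-g_-)=2\Lambda\int_{|x|}^a\sqrt{a^2-\xi^2}\,h(\xi)\,d\xi>0 .
\]
So the construction of Section \ref{glue} applies, with $\Lambda$ in place of $N$ and with the cut $\R\setminus(-a,a)$. We take
\[
P=\left(\frac{z+a}{z-a}\right)^{\sigma_2/4}\ \text{ in }\C_+,\qquad P=\left(\frac{z+a}{z-a}\right)^{\sigma_2/4}(-i\sigma_2)\ \text{ in }\C_-,
\]
and Airy parametrices at $\pm a$. The cutoff $\chi_2$ now has compact support over $(-a,a)$. The function $E_N$ is replaced by $\chi_1(x)\exp(2i\Theta(x)-2\eta\Theta'(x))$, where $\chi_1=1$ for $|x|\ge a+d/3$ and $\chi_1=0$ for $|x|\le a+d/4$.

Since $g=O(1/z)$, this extension differs from (\ref{E}) by $o(1)$ at infinity, and so $\Xi=Z\mathcal A^{-1}$ tends to $I$. The $\db$-derivative of the extension is at most
\[
C(1+|x|)^{-1}\exp\left(-\Lambda\eta(1+|x|)^{2m}/C\right),
\]
and the remainder is $O(1/\Lambda)$ on a compact set. Hence $(\db\mathcal A)\mathcal A^{-1}\to0$ in $L^1\cap L^3$, and $\lim_{z\to i\infty}z(\Xi-I)=o(1)$. Thus $\lim_{z\to i\infty}zZ_{21}=ia/2+o(1)$. By (\ref{mom}), $u(t;1)\sim a|t|^{1/(2m)}$.

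{\it Uniqueness.} Let $u$ be a real solution with $u\ge\epsilon>0$ on $(-\infty,t_0]$. For $z=i\eta$ the system (\ref{Dirac}) is real. So $s=s^-$ is real, and on this half-line
\[
\partial_ts\ge\epsilon(1-s^2)-2\eta s .
\]
The right side is positive on $[-1,s_\eta)$, where $s_\eta$ is its root in $(0,1)$. If $s(t_0)<s_\eta$, then $s$ would leave $[-1,1]$ as $t$ decreases. Hence $s(t_0,i\eta)\ge s_\eta$, and $s_\eta\to1$ as $\eta\to0$. By (\ref{flux}) at the origin, $r=\pm1$. Conjugating the model problem by $\sigma_3$ gives $u(t;-1)=-u(t;1)$, which tends to $-\infty$ as $t\to-\infty$. So $r=1$. We collect these facts, evaluating the integral in (\ref{plus}).

\begin{theo}\label{T5}
Let $w=|y|^{2m}$ with $m>0$. The equation $R_w(u)+tu=0$ has exactly one real solution $u\in C^\infty(\R)$ with $\liminf_{t\to-\infty}u(t)>0$, namely $u(t;1)$. Moreover,
\[
u(t;1)\sim\left(\frac{\sqrt\pi\,\Gamma(m+1)}{\Gamma(m+\frac12)}\,|t|\right)^{1/(2m)},\qquad t\to-\infty,
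\]
and for all $|r|\le1$,
\[
\lim_{t\to+\infty}t^{2m+2}u(t;r)=r\,\frac{\Gamma(2m+1)\sin\pi m}{4^m\pi}\,.
\]
\end{theo}

\begin{rem}
For $m=1$ this is the solution of \cite{HM}. For integer $m$ the behavior at $-\infty$ was found in \cite{CCG}, where the decay at $+\infty$ is shown to be faster than exponential.
\end{rem}

\section{Conclusion}

The hierarchy of \cite{BE} consists of the integer members of a continuous family of integrable equations. We have shown the following.
\begin{itemize}
\item Every power sum $w$ gives an equation $R_w(u)+tu=0$ with a Lax pair.
\item For proper $w$, the solutions which are smooth on $\R$ are parametrized by the closed unit disc. For $w=|y|^{2m}$ exactly one real solution stays above a positive constant near $-\infty$.
\item Under (H1)--(H3), the recurrence coefficients have a double scaling limit of the form (\ref{main}) exactly when the rescaled density tends to a power law. The limit is then the solution with $r=1$.
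\end{itemize}
The asymptotic results concern one cut, one zero and bounded $t$, and they give no rate for the error $o(\delta)$.

\section{Appendix. A Signed Equilibrium Measure}

For analytic $V$, the measure below is the one used in \cite{CK}, multiplied by $T$. Formula (\ref{arc}) is a version of the identity in the appendix of \cite{BE}. We give a construction which needs analyticity only near the end-points.

\begin{prop}
Assume {\rm(H1)--(H3)}. For $T$ near $1$ there are real analytic functions $a(T),b(T)$, with $a(1)=-2$ and $b(1)=2$, such that the signed measure
\begin{equation}\label{arc}
\mu_T=\rho\,dx+\int_1^T\mathsf a_\tau\,d\tau,\qquad
d\mathsf a_\tau=\frac{1_{(a(\tau),b(\tau))}\,dx}{\pi\sqrt{(x-a(\tau))(b(\tau)-x)}},
\end{equation}
is supported by $[a,b]=[a(T),b(T)]$. With a suitable constant $l_T$, the function
\[
Q_T(x)=V(x)+l_T-2\int\log|x-\xi|\,d\mu_T(\xi)
\]
vanishes on $[a,b]$. For $x>b$ near $2$ it equals $(x-b)^{3/2}$ times a positive function analytic in $(x,T)$, and similarly near $-2$. For each fixed $d>0$ and $T$ close enough to $1$,
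\begin{equation}\label{QT}
Q_T(x)\ge\tfrac12Q(x),\qquad |x|\ge2+d/4 .
\end{equation}
\end{prop}

\begin{proof}
Let $\omega(z)=\int\rho(\xi)(z-\xi)^{-1}d\xi$ and $\Delta_{a,b}(z)=\sqrt{(z-a)(z-b)}\sim z$. By (H3), $\rho$ is locally H\"older on $(-2,2)$, and $\omega_++\omega_-=V'$ there. Near $\pm2$ the function $h=(V'-2\omega)/\Delta_{-2,2}$ has no jump and is square integrable with respect to area, so it is analytic. By (H2), $h(\pm2)>0$.

Let $\Gamma_0$ consist of two small, positively oriented circles around $\pm2$. For $(a,b)$ near $(-2,2)$, the function $F=h\Delta_{-2,2}/(2\Delta_{a,b})$ is analytic near $\Gamma_0$. Put
\[
\Phi(z)=\frac1{2\pi i}\oint_{\Gamma_0}\frac{F(\zeta)\,d\zeta}{\zeta-z},\qquad
I_j(a,b)=\frac1{2\pi i}\oint_{\Gamma_0}\zeta^jF(\zeta)\,d\zeta .
\]
At $(a,b)=(-2,2)$ we have
\[
I_j=0,\qquad \partial_aI_j=\tfrac14(-2)^jh(-2),\qquad \partial_bI_j=\tfrac14\,2^jh(2).
\]
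By the implicit function theorem, the equations $I_0=0$, $I_1=T-1$ define real analytic functions $a(T),b(T)$. Set
\[
\omega_T=\tfrac12V'-\Delta_{a,b}\Phi\ \text{ inside }\Gamma_0,\qquad \omega_T=\omega-\Delta_{a,b}\Phi\ \text{ outside }\Gamma_0 .
\]
The two expressions agree on $\Gamma_0$, because $\Phi$ jumps by $F$. So $\omega_T$ is analytic off $[a,b]$. It satisfies $(\omega_T)_++(\omega_T)_-=V'$ on $(a,b)$, it equals $T/z+O(z^{-2})$ at infinity, and $\omega_1=\omega$.

The same expressions show that $\Delta_{a,b}\,\partial_T\omega_T$ is entire. It tends to $1$, so $\partial_T\omega_T=1/\Delta_{a,b}$. Hence $\omega_T$ is the Cauchy transform of the measure (\ref{arc}). This proves the statement on the support, and the vanishing of $Q_T$ on $[a,b]$ for a suitable $l_T$.

Off $[a,b]$ and inside $\Gamma_0$ we have $Q_T'=2\Delta_{a,b}\Phi$, and $\Phi=h/2$ there at $T=1$. This gives the local form of $Q_T$. Finally, on $|x|\ge2+d/4$ we have $Q_T-Q=O(|T-1|\log|x|)$ by (\ref{arc}), while $Q\ge C^{-1}\log|x|$ by (H1) and (H2). This proves (\ref{QT}).
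\end{proof}

\end{document}
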